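# The Cost of Correcting Outliers Beyond the ℓ₁ Breakdown Point

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a regression matrix $A$ with $m$ rows, the $\ell_1$ estimator corrects a certain number $\mathbf m(A)$ of arbitrary outliers. The AROSI algorithm corrects up to $1.5\,\mathbf m(A)$ when their magnitudes are well separated. We ask what it costs to correct $\mathbf m(A)+t$ outliers with no condition on magnitudes, and find that each extra outlier costs one factor of $m$. Once $\mathbf m(A)$ exceeds a constant depending on $t$, it is enough to solve $O_t(m^{t+3})$ tilted $\ell_1$ problems. Under the randomized Strong Exponential Time Hypothesis, time $O(m^{t-\varepsilon})$ is not enough for any $t$ above an absolute constant, even if $\mathbf m(A)$ is a power of $m$ and the model is identifiable. Under the weaker randomized Exponential Time Hypothesis, the guarantee $\mathbf m(A)$ can be improved in polynomial time by every additive constant, but by no unbounded nondecreasing function of $\mathbf m(A)$.**

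***Index Terms*—Breakdown point, fine-grained complexity, $\ell_1$ estimator, null space property, robust linear regression.**

## I. Introduction

Consider estimating $x\in\mathbb R^n$ from
$$y=Ax+\eta+e, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ is known and has full column rank, $\eta$ is inlier noise, and $e$ is a sparse vector of outliers. When $\eta=0$, two numbers govern the problem.

1. The model is identifiable against $k$ outliers exactly when $2k<\operatorname{dist}(A):=\min_{z\ne0}\|Az\|_0$.
2. The $\ell_1$ estimator $\arg\min_z\|y-Az\|_1$ [2] corrects every pattern of $k$ outliers exactly when $k\le\mathbf m(A)$ [3]. The number $\mathbf m(A)$, recalled in Definition 1, is the order of the null space property [4] of any matrix whose kernel is the range of $A$.

The second threshold can lie far below the first. Liu, Cosman and Rao [1] entered the gap between them with AROSI, which alternates $\ell_1$ estimation with the removal of large residuals. Developing an idea of Wang and Yin [5], they proved that deleting $2t$ rows lowers $\mathbf m(A)$ by at most $t$. They deduced that AROSI corrects up to $\lfloor1.5\,\mathbf m(A)\rfloor$ outliers, provided that the largest outliers dominate the smallest.

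Their deletion result does not itself involve magnitudes. Trying all sets of $2t$ rows therefore corrects $\mathbf m(A)+t$ arbitrary outliers with $O(m^{2t})$ fits. This suggests a question of the "above guarantee" type [6]: *what is the true cost of $t$ outliers beyond $\mathbf m(A)$?* One might expect it to be small when $\mathbf m(A)$ is much larger than $t$, since the extra outliers are then a negligible share of the total. We show that in this regime the cost is $m^{t+O(1)}$. The upper bound is unconditional, and the lower bound rests on a standard complexity hypothesis.

Sparse recovery is NP-hard [7], and exhaustive search is conditionally near optimal for general matrices [8]. There are barriers in terms of restricted eigenvalues and condition numbers [9], [10], and null space constants are hard to compute [11]. Decoding lattices and binary codes was recently proved hard below half the minimum distance [12]. Lists of sparse solutions are studied in [13]. To our knowledge, none of these works treats errors that exceed a large $\mathbf m(A)$ by only a constant. On the algorithmic side, our estimator is closest to $\ell_1$ minimization with partially known support [14], [15].

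Section II describes the estimator. Section III states the upper and lower bounds, and Section IV concludes. Longer proofs are in the appendices.

*Notation:* We write $[k]=\{1,\dots,k\}$. The rows of $A$ and entries of $v$ indexed by $S$ are $A_S$ and $v_S$, and $S^c$ is the complement of $S$. If $\nu$ is a real vector indexed by a finite set and $\pi$ is a map on that set, the *image* $\pi\nu$ is given by $(\pi\nu)(p)=\sum_{\pi(\sigma)=p}\nu(\sigma)$. Images preserve the sum of the entries and do not increase the $\ell_1$-norm.

## II. Robust Linear Regression via Tilted ℓ₁ Estimation

Deleting a suspected outlier sets the slope of its loss to zero. We allow that slope to take other values. For $T\subseteq[m]$ and $g\in[-1,1]^T$, let
$$J_{T,g}(z)=\|(y-Az)_{T^c}\|_1+g^\top(y-Az)_T. \tag{2}$$
Minimizing (2) is a linear program. With $g=0$, the deletion argument needs $T$ to contain $2t$ outliers. With the right $g$, we will see that $t+2$ suffice.

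The difficulty is that $g$ is unknown. Searching for every coordinate to precision $1/m$ would cost another factor of about $m^t$ and cancel the gain. Our analysis shows that, for a suitable $T$, only one coordinate needs this precision. This gives the procedure in Table I.

**TABLE I. Tilted ℓ₁ Search**

> **Input:** $y$, $A$, and an integer $t\ge1$. Put $\tau=t+1$.
>
> **Step 1 (enumerate):** List all pairs $(T,g)$ with $T=\{i_0<\dots<i_\tau\}\subseteq[m]$ and $g\in[-1,1]^T$, where $g_{i_0}\in\frac1{6m}\mathbb Z$ and $g_{i_1},\dots,g_{i_\tau}\in\frac1{8\tau^3}\mathbb Z$.
>
> **Step 2 (fit):** Whenever $J_{T,g}$ is bounded below, add one of its minimizers to a list $\mathcal L$.
>
> **Output:** $\mathcal L$. If $\eta=0$, select $z\in\mathcal L$ with the smallest $\|y-Az\|_0$.

*Complexity:* The number of linear programs is $\binom m{t+2}(12m+1)(16\tau^3+1)^\tau=O_t(m^{t+3})$. The value of $\mathbf m(A)$ is not needed.

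## III. Theoretical Analysis

We establish the following:

1) Table I corrects $\mathbf m(A)+t$ outliers when $\mathbf m(A)$ is large, and its list is stable under noise (Theorem 1).
2) There are matrices for which any such list needs $m^{t-\varepsilon}$ members (Theorem 2 and Corollary 1).
3) Even in the identifiable case, the exponent of the running time is conditionally optimal up to an additive constant (Theorem 3 and Corollary 2).

### A. The Problem and the Deletion Bound

*Definition 1 (see [1], [3]):* $\mathbf m(A)$ is the largest $q$ such that $\|v_S\|_1<\|v_{S^c}\|_1$ for every nonzero $v\in\operatorname{range}(A)$ and every $S$ with $|S|\le q$.

*Definition 2:* In problem $\mathcal P_t$, we are given rational $A,y$ and an integer $k$, with the promise that
$$y=Ax+e,\qquad \|e\|_0\le k\le\mathbf m(A)+t,\qquad 2k<\operatorname{dist}(A).$$
The task is to find $x$. By the last condition, $x$ is the unique minimizer of $\|y-Az\|_0$.

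*Proposition 1 (consequence of [1]):* $\mathcal P_t$ can be solved with $O(m^{2t})$ $\ell_1$ fits.

*Proof:* Theorem 2 of [1] states that if $|T|\le2\mathbf m(A)-1$, then $A_{T^c}$ has full column rank and $\mathbf m(A_{T^c})\ge\mathbf m(A)-\lceil|T|/2\rceil$. Fit on $T^c$ for every $|T|\le2t$, and select the sparsest residual. Let $E=\operatorname{supp}(e)$. If $|E|\le2t$, then $T=E$ yields $x$, because $|E|<\operatorname{dist}(A)$. Otherwise $\mathbf m(A)>t$, and any $T\subset E$ of size $2t$ leaves at most $\mathbf m(A)-t\le\mathbf m(A_{T^c})$ outliers. ∎

### B. Recovery Guarantee

Tilting replaces the exponent $2t$ by $t+3$.

*Theorem 1:* For every $t\ge1$ there is $q_0(t)$ with the following property. If $\mathbf m(A)\ge q_0(t)$ and (1) holds with $\|e\|_0\le\mathbf m(A)+t$, then some $\hat x\in\mathcal L$ satisfies
$$\|A(\hat x-x)\|_1\le36m\|\eta\|_1 .$$
In particular, $\mathcal L$ contains every $z$ with $\|y-Az\|_0\le\mathbf m(A)+t$, and Table I solves $\mathcal P_t$ for such $A$.

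Appendix A gives the proof.

*Remark 1:* The constant $q_0(t)$ comes from Ramsey's theorem and is very large. Theorem 1 identifies an exponent, and we do not propose Table I as a practical method.

### C. Matrices With Many Candidates Just Beyond m(A)

We now encode a Boolean formula in a regression problem. The construction uses row and column consistency, as in bivariate low-degree tests [16], and imposes it on marginals, as in linear programming decoding [17]. The main work is to bound $\mathbf m(A)$ sharply.

Fix integers $t,\kappa\ge1$ and $d\ge\max(t,2\kappa+3)$, and put $D=d+t(\kappa+1)$. Let $\mathbb F$ be the field with $Q=2^b$ elements, and let $k=\lfloor Q^{1/7}\rfloor$. Asymptotic statements refer to $b\to\infty$ with $t,\kappa,d$ fixed. Let $\Phi$ be a CNF formula, with at most $\kappa$ literals per clause, whose variables are the $tdb$ bits of a matrix $X\in\mathbb F^{t\times d}$.

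*1) Labels:* Choose $\theta_1,\dots,\theta_k\in\mathbb F$ and set
$$\alpha_u=(1,\theta_u,\dots,\theta_u^{t-1})^\top,\qquad\beta_u=(1,\theta_u,\dots,\theta_u^{d-1})^\top .$$
Let $I_1,\dots,I_k$ run cyclically through the $\kappa$-subsets of $[d]$. Let $B_u\in\mathbb F^{d\times(\kappa+1)}$ consist of $\beta_u$ followed by the unit vectors indexed by $I_u$.

A *label* is a pair $(\rho,C)$ with *row part* $\rho\in\mathbb F^{1\times d}$ and *column part* $C\in\mathbb F^{t\times(\kappa+1)}$. There are $Q^D$ labels. The label of $X$ at $u$ is
$$\sigma_u(X)=(\alpha_u^\top X,\;XB_u).$$
Read the last $\kappa$ columns of $C$ as values for the columns $I_u$ of $X$. Let $\Sigma_u$ be the set of labels that satisfy every clause whose variables lie in those columns. We assume every $\Sigma_u$ is nonempty, since otherwise $\Phi$ is unsatisfiable.

The observations are the pairs $(u,\sigma)$ with $\sigma\in\Sigma_u$. Thus $v\in\mathbb R^m$ splits into blocks $v_u\in\mathbb R^{\Sigma_u}$, and
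$$kQ^d\le m\le kQ^D. \tag{3}$$

*2) The matrix:* Put $\pi_w(\rho,C)=(\rho B_w,\alpha_w^\top C)$. Call $v\in\mathbb R^m$ *consistent* if
$$(\pi_wv_u)(p,p')=(\pi_uv_w)(p',p)\quad\text{for all }u\ne w\text{ and }p,p'\in\mathbb F^{1\times(\kappa+1)}. \tag{4}$$
Let $V$ be the real space of consistent vectors whose blocks each sum to zero. It is defined by at most $k+\binom k2Q^{2\kappa+2}<m$ equations, so $V\ne\{0\}$. Let the columns of $A$ be a basis of $V$.

*3) The response:* Let $y$ be any consistent vector whose blocks each sum to one. If $X$ satisfies $\Phi$, the indicator $e^X$ of $\{(u,\sigma_u(X)):u\in[k]\}$ is such a vector. Hence $y$ exists, and for some $x^X$,
$$y=Ax^X+e^X,\qquad\|e^X\|_0=k. \tag{5}$$

*Definition 3:* The points $\theta_u$ are *generic* if they are distinct and, for every set $L$ of labels, at most $2D|L|$ of the maps $\pi_w$ fail to be injective on $L$.

*Lemma 1:* Independent uniform points are generic with probability $1-o(1)$.

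*Proof:* They are distinct with probability at least $1-k^2/Q$. If $\pi_w$ identifies two labels, then $\theta_w$ is a root of a nonzero polynomial of degree less than $d$ determined by the pair. Only sets of size $\ell\le k$ matter. For such a set, each $\theta_w$ is independently a root of one of these polynomials with probability at most $k^2d/Q$. A union bound gives failure probability at most
$$\sum_{\ell\ge1}Q^{D\ell}(k^3d/Q)^{2D\ell}\le\sum_{\ell\ge1}(d^2/k)^{D\ell}=o(1).\qquad∎$$

*Theorem 2:* For generic points and all sufficiently large $b$:

a) $\mathbf m(A)\ge k-t$;

b) if $\Phi$ has at most one satisfying assignment, then $\operatorname{dist}(A)>2k$.

The proof occupies Appendices B–D.

*Corollary 1:* For all $t\ge1$ and $\varepsilon>0$, there are pairs $(A,y)$ with $\mathbf m(A)$ arbitrarily large for which at least $m^{t-\varepsilon}$ vectors $z$ satisfy $\|y-Az\|_0\le\mathbf m(A)+t$.

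*Proof:* Let $\Phi$ have no clauses. Any $t$ of the rows $\alpha_u^\top X$ determine $X$, so (5) gives $Q^{td}\ge m^{td/(D+1)}$ distinct vectors. Take $d$ large and apply Theorem 2a). ∎

The length of the list in Theorem 1 is therefore optimal up to a factor $O_t(m^{3+\varepsilon})$, with no complexity assumption.

### D. Lower Bound in the Identifiable Case

Unique $\kappa$-SAT is $\kappa$-SAT with the promise of at most one satisfying assignment.

*Theorem 3:* There is an absolute constant $\gamma_0$ such that, for all $t\ge1$, $\kappa\ge3$ and $0<\varepsilon\le1$, some $\delta>0$ has the following property. Suppose a randomized algorithm solves $\mathcal P_t$ in time $O(m^\gamma)$, where $\gamma\ge\gamma_0$, on inputs of bit length $O(m^{\gamma_0})$ with
$$e\in\{0,1\}^m,\qquad\mathbf m(A)\ge m^\delta. \tag{6}$$
Then Unique $\kappa$-SAT on $N$ variables has a randomized algorithm with running time $O(2^{(1+\varepsilon)\gamma N/t})$.

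Appendix E gives the proof.

Let $h_\kappa$ be the infimum of all $h$ such that $\kappa$-SAT has a randomized $O(2^{hN})$ algorithm, and define $h'_\kappa$ likewise for Unique $\kappa$-SAT. The randomized Exponential Time Hypothesis (ETH) is $h_3>0$, and its strong form (SETH) is $h_\kappa\to1$ [18]. Calabro, Impagliazzo, Kabanets and Paturi [19] proved that $\lim h'_\kappa=\lim h_\kappa$, and that $h'_3=0$ implies $h_3=0$.

*Corollary 2:*

a) Under SETH, if $\gamma_0\le\gamma<t$, no randomized algorithm solves $\mathcal P_t$ in time $O(m^\gamma)$, even on the inputs of Theorem 3 for some $\delta>0$.

b) Let $f:\mathbb N\to\mathbb N$ be nondecreasing, and replace $t$ by $f(\mathbf m(A))$ in Definition 2. Under ETH, the resulting problem has a randomized polynomial-time algorithm if and only if $f$ is bounded.

*Proof:* a) Choose $\varepsilon$ with $(1+\varepsilon)\gamma/t<1$, and then $\kappa$ with $h'_\kappa>(1+\varepsilon)\gamma/t$.

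b) For bounded $f$, use Proposition 1. If $f$ is unbounded, then for each $t$, all large inputs satisfying (6) have $f(\mathbf m(A))\ge t$. A polynomial-time algorithm would meet the hypothesis of Theorem 3 for every $t$ with the same $\gamma$, giving $h'_3=0$. ∎

*Remark 2:* Since $\mathbf m(A)\to\infty$ in (6), Theorem 1 solves these same inputs in time $m^{t+O(1)}$. The two bounds thus match on a common class of problems.

*Remark 3:* Take $f(q)=\lfloor q/2\rfloor$. Under ETH, no polynomial-time method attains the guarantee $\lfloor1.5\,\mathbf m(A)\rfloor$ of [1] once its magnitude condition is replaced by identifiability. The same is true of $\mathbf m(A)+\log\log\mathbf m(A)$. Multiplying $y$ by a matrix with kernel $\operatorname{range}(A)$ gives the corresponding statements for basis pursuit and the order of the null space property.

## IV. Conclusion

When the $\ell_1$ breakdown point is large, $t$ further outliers of arbitrary magnitude can be corrected with $O_t(m^{t+3})$ linear programs. Under SETH, the exponent $t+O(1)$ is optimal. Two cases remain open. For $\mathbf m(A)<q_0(t)$, we have not improved on the exponent $2t$. Also, our hard matrices have $\mathbf m(A)$ equal to a small power of $m$, so they say nothing about matrices with $\mathbf m(A)$ proportional to $m$.

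## Appendices

### A. Proof of Theorem 1

We use a standard duality fact. If $\|v_S\|_1\le K\|v_{S^c}\|_1$ on $\operatorname{range}(A)$, then for every $\zeta\in[-1,1]^S$ there is $\phi$ with
$$A^\top\phi=0,\qquad\phi_S=\zeta,\qquad\|\phi_{S^c}\|_\infty\le K. \tag{7}$$
Indeed, $v_{S^c}\mapsto-\zeta^\top v_S$ is a well-defined functional of norm at most $K$ on a subspace of $\ell_1$, and it extends by the Hahn–Banach theorem.

By Ramsey's theorem [20], there is $q_0\ge2t$ such that every coloring of the $\tau$-subsets of a $q_0$-set with $(8\tau^3)^\tau$ colors has a $(\tau+1)$-set whose $\tau$-subsets share a color.

Let $q=\mathbf m(A)\ge q_0$. Since $m>2q$, we can enlarge $\operatorname{supp}(e)$ to a proper subset $E\subset[m]$ of size $q+t$. Negating an observation only permutes the objectives in Table I, so we may assume $e\ge0$.

*a) A certificate for each subset.* Let $U\subset E$ have size $\tau$, so that $|E\setminus U|=q-1$. For each $i\in U\cup E^c$, (7) gives $\phi^{U,i}\in\ker A^\top$ that equals $1$ on $E\setminus U$, equals $0$ at $i$, and has all entries in $[-1,1]$. Put
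$$\phi^U=\frac1{2\tau}\sum_{i\in U}\phi^{U,i}+\frac1{2|E^c|}\sum_{i\in E^c}\phi^{U,i}.$$
Then
$$\phi^U=1\text{ on }E\setminus U,\qquad|\phi^U|\le1-\tfrac1{2\tau}\text{ on }U,\qquad|\phi^U|\le1-\tfrac1{2m}\text{ on }E^c. \tag{8}$$

*b) Choice of $T$.* Split $[-1,1]$ into $8\tau^3$ intervals of length $1/(4\tau^3)$. Color $U$ by the sequence of intervals containing $\phi^U_i$, for $i\in U$ in increasing order. Let $T=\{i_0<\dots<i_\tau\}\subset E$ be monochromatic. Write $\phi^l=\phi^{T\setminus\{i_l\}}$ for $0\le l\le\tau$, and for $l\in[\tau]$ put
$$\psi^l=\phi^l-\phi^{l-1},\qquad\omega_l=1-\phi^{l-1}_{i_l}\ge\tfrac1{2\tau}.$$
The ordered sets $T\setminus\{i_l\}$ and $T\setminus\{i_{l-1}\}$ differ in one position, which holds $i_{l-1}$ in the first and $i_l$ in the second. Hence, up to an error of $1/(4\tau^3)$ per entry, $\psi^l$ equals $\omega_l$ at $i_l$, $-\omega_l$ at $i_{l-1}$, and $0$ elsewhere on $T$.

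Let $\Psi=(\psi^l_{i_h})_{h,l\in[\tau]}$, and let $\Psi_0$ be the bidiagonal matrix obtained by dropping these errors. For $\lambda\in\mathbb R^\tau$ we have $\omega_h\lambda_h=\sum_{h'\ge h}(\Psi_0\lambda)_{h'}$, so $\|\Psi_0\lambda\|_\infty\ge\|\lambda\|_\infty/(2\tau^2)$. The errors contribute at most $\|\lambda\|_\infty/(4\tau^2)$. Therefore
$$\|\Psi\lambda\|_\infty\ge\|\lambda\|_\infty/(4\tau^2). \tag{9}$$

*c) Rounding to the grid.* Let $\bar\phi$ be the mean of $\phi^0,\dots,\phi^\tau$. Rounding its entries at $i_1,\dots,i_\tau$ to $\frac1{8\tau^3}\mathbb Z$ moves each by at most $1/(16\tau^3)$. By (9), the rounded values are attained by $\phi'=\bar\phi+\sum_l\lambda_l\psi^l$ for some $\|\lambda\|_\infty\le1/(4\tau)$.

The coefficient of each $\phi^l$ in $\phi'$ is at least $\frac1{\tau+1}-\frac1{2\tau}\ge0$, so $\phi'$ is a convex combination of them. By (8), $\phi'=1$ on $E\setminus T$ and $|\phi'|\le1-\frac1{2m}$ on $E^c$.

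For $v\in\operatorname{range}(A)$, the $q$ largest entries of $v_E$ carry at least $\frac23\|v_E\|_1$ and at most $\frac12\|v\|_1$. Thus
$$\|v_E\|_1\le3\|v_{E^c}\|_1. \tag{10}$$
By (7), some $\chi\in\ker A^\top$ equals $1$ at $i_0$, vanishes on the rest of $E$, and is bounded by $3$ in magnitude. Add a multiple of $\chi$, with coefficient at most $1/(12m)$ in magnitude, to round $\phi'_{i_0}$ to $\frac1{6m}\mathbb Z$. We obtain $\phi\in\ker A^\top$ such that $(T,\phi_T)$ is listed in Step 1, $\phi=1$ on $E\setminus T$, and $|\phi|\le1-\frac1{4m}$ on $E^c$.

*d) The error bound.* Take $g=\phi_T$ and $r=y-Az$. Since $\phi^\top r=\phi^\top y$,
$$J_{T,g}(z)=\phi^\top y+\sum_{i\notin T}(|r_i|-\phi_ir_i).$$
Every summand is nonnegative, so the linear program has a minimizer. At $z=x$ the sum is at most $2\|\eta\|_1$, because $e\ge0$. Hence any minimizer $\hat x$ has $\|(y-A\hat x)_{E^c}\|_1\le8m\|\eta\|_1$. For $v=A(\hat x-x)$ this gives $\|v_{E^c}\|_1\le(8m+1)\|\eta\|_1$, and (10) gives $\|v\|_1\le36m\|\eta\|_1$. ∎

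### B. Lemma 2

This lemma compares the blocks of a fixed $v\in V$. Let $r_u$ and $c_u$ be the $\ell_1$-norms of the images of $v_u$ under $(\rho,C)\mapsto\rho$ and $(\rho,C)\mapsto C$, respectively. Put
$$M_u=\|v_u\|_1,\qquad\xi_u=M_u-2\|v_u\|_\infty .$$
Since $v_u$ sums to zero, $\xi_u\ge0$. Order the labels of block $u$ by decreasing $|v_u|$, and let $H_u(s)$ be the sum of the first $s$ magnitudes.

*Lemma 2:* For generic points and any $Y\subseteq[k]\setminus\{u\}$:

a) $(|Y|-t+1)c_u\le\sum_{w\in Y}r_w+|Y|\xi_u$ and $(|Y|-d+1)r_u\le\sum_{w\in Y}c_w+|Y|\xi_u$.

b) $M_u\le r_u+c_u+2\xi_u$.

c) Let $|Y|\ge3d$ and $\Gamma=2H_u(2)-M_u$. If the first two labels have different column parts, then $(|Y|-t+1)\Gamma\le\sum_{w\in Y}r_w$. If they have different row parts, then $(|Y|-d+1)\Gamma\le\sum_{w\in Y}c_w$.

d) $|Y|H_u(s)\le\sum_{w\in Y}M_w+48D\sqrt s\,M_u$ for $s\ge1$.

Part d) combines the subsampling argument of Lund and Potukuchi [21] with the ordering argument for expanders of Berinde *et al.* [22].

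*Proof:* We treat the two halves of a) and c) together.

- For the first half, let $\nu$ be the column image of $v_u$, let $f_w(C)=\alpha_w^\top C$, and put $K=t-1$. Summing (4) over $p$ gives $\|f_w\nu\|_1\le r_w$.
- For the second half, let $\nu$ be the row image, let $f_w(\rho)=\rho B_w$, and put $K=d-1$. Summing (4) over $p'$ gives $\|f_w\nu\|_1\le c_w$.

In both cases, two distinct points are identified by at most $K$ of the maps $f_w$, since a nonzero polynomial of degree at most $K$ has at most $K$ roots.

a) Negating $v$ if necessary, assume the first entry of $v_u$ is nonnegative. The other positive entries sum to $\xi_u/2$. So all but at most $\xi_u/2$ of the positive mass $\|\nu\|_1/2$ of $\nu$ lies at one point. If $\nu\ne0$, its largest positive entry $a$ therefore satisfies $2a\ge\|\nu\|_1-\xi_u$.

Let $n_w$ be the negative mass that $f_w$ merges with this entry. As $f_w\nu$ sums to zero, $\|f_w\nu\|_1\ge2(a-n_w)$. Also $\sum_wn_w\le K\|\nu\|_1/2$. Hence
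$$\sum_{w\in Y}\|f_w\nu\|_1\ge(|Y|-K)\|\nu\|_1-|Y|\xi_u .$$

b) Let $a=\|v_u\|_\infty$, with the same sign convention. Let $n_r$ and $n_c$ be the negative masses on labels that share the row part and the column part, respectively, of the first label. No other label shares both, so $n_r+n_c\le M_u/2$. Then $r_u+c_u\ge2(a-n_r)+2(a-n_c)\ge M_u-2\xi_u$.

c) The first two labels give distinct points of $\nu$. Let $H'$ be the mass of $|\nu|$ at these points, and $R'$ its mass elsewhere. The triangle inequality gives $H'-R'\ge\Gamma$. At least $|Y|-K$ maps separate the two points, and every other point is merged with one of them at most $2K$ times. Since $|Y|\ge3K$,
$$\sum_{w\in Y}\|f_w\nu\|_1\ge(|Y|-K)H'-2KR'\ge(|Y|-K)\Gamma .$$

d) For a set $L$ of $\ell\ge1$ labels, put $\delta_w=\ell-|\pi_w(L)|$. Then $L$ contains at least $\delta_w/2$ disjoint pairs identified by $\pi_w$. Keep each label independently with probability $\ell^{-1/2}$. Some such pair survives with probability at least $1-\exp(-\delta_w/(2\ell))\ge\delta_w/(4\ell)$. By genericity, the expected number of $w$ for which this happens is at most $2D\sqrt\ell$. Thus
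$$\sum_w\big(|L|-|\pi_w(L)|\big)\le8D|L|^{3/2}. \tag{11}$$

Let $\sigma_1,\sigma_2,\dots$ be the ordered labels of block $u$. Let $N_i$ count the $w\in Y$ for which $\pi_w(\sigma_i)=\pi_w(\sigma_h)$ for some $h\le\min(i-1,s)$. For $\ell\le s$, (11) gives $\sum_{i\le\ell}N_i\le8D\sqrt s\,\ell$. For $\ell>s$, split $\sigma_{s+1},\dots,\sigma_\ell$ into at most $\ell/s$ groups of size at most $s$, and apply (11) to each group together with $\sigma_1,\dots,\sigma_s$. In both cases $\sum_{i\le\ell}N_i\le24D\sqrt s\,\ell$. Summation by parts gives
$$\sum_iN_i|v_u(\sigma_i)|\le24D\sqrt s\,M_u .$$

In each fiber of $\pi_w$ that meets $\{\sigma_1,\dots,\sigma_s\}$, the absolute value of the sum is at least the first magnitude minus all the others. Therefore
$$\sum_{w\in Y}\|\pi_wv_u\|_1\ge|Y|H_u(s)-2\sum_iN_i|v_u(\sigma_i)| .$$
Finally, $\|\pi_wv_u\|_1\le M_w$ by (4). ∎

### C. Proof of Theorem 2a)

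Suppose $v\in V$, $|S|=k-t$ and $\|v_S\|_1\ge\|v_{S^c}\|_1$. We show that $v=0$.

We may assume that $S$ consists of the first $s_u$ labels of each block $u$. Let $U_0$, $U_1$, $U_2$ be the sets of blocks with $s_u=0$, $s_u=1$, $s_u\ge2$, and put $j=\sum_{u\in U_2}(s_u-1)$. Counting gives $|U_0|=j+t$. Define
$$H_u=H_u(s_u),\qquad\Gamma_u=2H_u-M_u,\qquad\mu=\frac1{j+1}\sum_{u\in U_0}M_u,\qquad\Delta=\sum_{u\in U_1}\xi_u .$$
Since $\Gamma_u=-\xi_u$ on $U_1$, our assumption reads
$$\sum_{u\in U_2}\Gamma_u\ge(j+1)\mu+\Delta. \tag{12}$$
Let $j_0=10^7D^2$.

*Case 1: $j\ge j_0$.* Let $u\notin U_0$ have $\Gamma_u\ge0$. Then $M_u\le2H_u$ and $s_u\le j+1\le|U_0|$. Lemma 2d) with $Y=U_0$ gives $H_u\le\mu+96DH_u/\sqrt{j+1}$, and so
$$\Gamma_u\le H_u\le1.1\mu. \tag{13}$$

Let $P=\{u\in U_2:\Gamma_u>(s_u-1)\mu\}$, and take $u\in P$. By (13), $s_u=2$. The first two labels of block $u$ have the same column part, since otherwise Lemma 2c) with $Y=U_0$ would give $\Gamma_u\le\mu$. Their row parts thus differ, and Lemma 2c) gives
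$$\Gamma_u\le\frac{(j+1)\mu}{j+1-d}=\mu+\frac{d\mu}{j+1-d}. \tag{14}$$
The remaining labels carry mass $H_u-\Gamma_u\le0.1\mu$. So the column image has mass at most $0.1\mu$ away from one point. As it sums to zero, $c_u\le0.2\mu$.

If $|P|>3d$, apply the second half of Lemma 2c) to some $u\in P$ and a set $Y$ of $3d$ other members of $P$. It gives $(2d+1)\Gamma_u\le0.6d\mu$, contradicting $\Gamma_u>\mu$. Hence $|P|\le3d$, and (14) yields
$$\sum_{u\in U_2}\Gamma_u\le j\mu+\frac{3d^2\mu}{j+1-d}\le\left(j+\tfrac12\right)\mu .$$
By (12), $\mu=\Delta=0$. Then (12) and (13) force $\Gamma_u=0$ on $U_2$, while $\Gamma_u=-\xi_u=0$ on $U_1$. So (13) applies to every block outside $U_0$, and $v=0$.

*Case 2: $j<j_0$.* Now $|U_2|$ and all $s_u$ are $O(1)$, and $|U_1|=k-O(1)$. The implied constants depend only on $t,\kappa,d$.

For $w\in U_1$, Lemma 2a) with $Y=U_0$ gives $c_w\le\mu+t\xi_w$. Hence
$$\sum_{w\in U_1}c_w\le k\mu+t\Delta. \tag{15}$$
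Its second half, with $Y=U_1\setminus\{w\}$, gives $(|U_1|-d)r_w\le k\mu+t\Delta+k\xi_w$. Summing over $w$ and then using Lemma 2b), we get
$$\sum_{w\in U_1}r_w\le k\mu+O(\mu+\Delta),\qquad\sum_{w\in U_1}M_w\le2k\mu+O(\mu+\Delta). \tag{16}$$

Let $u\in U_2$ have $\Gamma_u\ge0$. Lemma 2d) with $Y=U_1$ gives
$$\Gamma_u\le H_u\le2\mu+O((\mu+\Delta)/k). \tag{17}$$
If $s_u=2$, the first two labels differ in at least one part. Lemma 2c) with $Y=U_1$, together with (15) and (16), then gives $\Gamma_u\le\mu+O((\mu+\Delta)/k)$. So for every $u\in U_2$,
$$\Gamma_u\le(s_u-1)\mu+O((\mu+\Delta)/k). \tag{18}$$

Substituting in (12) gives $\mu+\Delta\le O((\mu+\Delta)/k)$, so $\mu=\Delta=0$ for large $k$. The blocks in $U_0$ vanish, and by (16) so do those in $U_1$. By (12) and (18), $\Gamma_u=0$ on $U_2$, and these blocks vanish by (17). ∎

### D. Proof of Theorem 2b)

Suppose $0\ne v\in V$ and $\|v\|_0\le2k$. We produce two satisfying assignments.

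Apply Lemma 2d) to a nonzero block $u$, with $s=\|v_u\|_0$ and $Y$ the set of zero blocks. This gives $|Y|\le48D\sqrt{2k}$. Each nonzero block has at least two nonzero entries, so at most $2|Y|$ blocks have more than two. The set $G$ of blocks with exactly two thus has size $k-O(\sqrt k)$.

For $u\in G$, let $(\rho_u^\pm,C_u^\pm)$ be the labels of the positive and negative entries, which have equal magnitude. Call distinct $u,w\in G$ *linked* if $\pi_wv_u\ne0$. By (4), this relation is symmetric, and linked blocks satisfy
$$\rho_u^\pm B_w=\alpha_u^\top C_w^\pm. \tag{19}$$
Each $u\in G$ is linked to all but at most $d-1$ other members of $G$.

Choose distinct $u_1,\dots,u_t\in G$, and define $X^\pm$ by the Vandermonde system $\alpha_{u_i}^\top X^\pm=\rho_{u_i}^\pm$. Let $G'$ be the set of members of $G$ linked to every $u_i$, so that $|G'|=k-O(\sqrt k)$.

For $w\in G'$, (19) gives $\alpha_{u_i}^\top(C_w^\pm-X^\pm B_w)=0$ for all $i$, so $C_w^\pm=X^\pm B_w$. Each $u\in G'$ is linked to at least $d$ members $w$ of $G'$. For these, the first coordinate of (19) gives $(\rho_u^\pm-\alpha_u^\top X^\pm)\beta_w=0$, so $\rho_u^\pm=\alpha_u^\top X^\pm$.

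The two labels of every $u\in G'$ are therefore $\sigma_u(X^+)$ and $\sigma_u(X^-)$. In particular $X^+\ne X^-$. Each $\kappa$-subset of $[d]$ equals $I_u$ for $\Omega(k)$ blocks $u$, hence for some $u\in G'$. Both matrices thus satisfy every clause of $\Phi$. ∎

### E. Proof of Theorem 3

Choose $d\ge\max(t,2\kappa+3)$ with $D+1\le(1+\varepsilon)d$, and put $\delta=1/(8(D+1))$. Given a formula on $N$ variables, set $b=\lceil N/(td)\rceil$. Pad it to $tdb$ variables, fixing the new ones by unit clauses. Draw the points $\theta_u$ at random and carry out the construction of Section III-C. If some $\Sigma_u$ is empty, or if no $y$ exists, answer "unsatisfiable". Otherwise (3) gives
$$m\le Q^{D+1}\le m^2,\qquad Q^{D+1}=O\big(2^{(1+\varepsilon)N/t}\big).$$

Listing the labels takes time $Q^{D+1}\operatorname{poly}(N)$. The systems defining $V$ and $y$ have fewer than $m$ equations, with coefficients $0,\pm1$. Gaussian elimination over $\mathbb Q$ therefore produces $A$ and $y$ in total time $O(m^{\gamma_0})$, for an absolute constant $\gamma_0\ge3$.

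Suppose the formula has exactly one satisfying assignment $X$ and the points are generic. By (5) and Theorem 2, $(A,y,k)$ is an instance of $\mathcal P_t$. It satisfies (6), since $\mathbf m(A)\ge k-t\ge Q^{1/8}\ge m^\delta$ for large $N$. The assumed algorithm returns $x^X$. From it we compute $e^X=y-Ax^X$, and recover $X$ from the row parts of $t$ of its labels.

On every input, stop the algorithm at its time bound, and accept only if the recovered matrix satisfies the formula. Unsatisfiable formulas are never accepted. By Lemma 1, uniquely satisfiable ones are accepted with at least the algorithm's success probability minus $o(1)$. The total time is $O(2^{(1+\varepsilon)\gamma N/t})$. ∎
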